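# The worst-case throughput of on-demand resource allocation at a quantum network hub

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) lends a pool of resources to pairs of nodes, each of which has a limited number of communication qubits. Gauthier, Vasantam and Vardoyan proposed to operate it on demand: a request is served at once if possible and is lost otherwise. We ask how much more traffic another algorithm can carry, under Poisson demand and strict resource reservation. We prove that no scheduler, even one that queues demands and knows the future, carries more than $(3+\sqrt5)/2\approx2.618$ times as much. Homogeneous traffic among single-qubit nodes attains this factor in the limit. If every node has at least two qubits and no pair of nodes offers more than one erlang, the factor falls to $2$, up to an additive $2\sqrt2$ erlangs. With at least four qubits per node it is $2$, with no load restriction and no additive term. An example shows that no number of qubits gives a factor below $2$. Against algorithms that must accept or reject on arrival, without foresight, the sharp factor is $2$ for every number of qubits.

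## 1 Introduction

Two nodes that want to share entanglement through an EGS must each commit a communication qubit, and the hub must commit a resource such as a Bell state analyzer. The simplest way to resolve contention is to grant every request that can be granted. This on-demand algorithm, studied in [1], needs no queues and no knowledge of the traffic. Its stationary distribution has product form and depends on session durations only through their means.

The analysis in [1] evaluates the algorithm on a given traffic pattern. It does not say what a more elaborate scheduler could gain. It also reports numerically that a second communication qubit changes the blocking probability considerably, while further qubits change it little. We bound the possible gain over all traffic patterns, and find that the second qubit plays a special role here too.

Let $T$ be the load carried by the on-demand algorithm, and let $T^*$ be the linear programming bound on the load carried by any scheduler. We make the following contributions:

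- We prove that $T^*\le\frac{3+\sqrt5}{2}T$ for every EGS (Theorem 1). The constant is sharp for the homogeneous single-qubit traffic considered in [1] (Theorem 4).
- We prove that $T^*\le 2T+2\sqrt2$ if all nodes have at least two qubits and every pair offers at most one erlang (Theorem 2). The additive term disappears when the pool is too large to block a request.
- For arbitrary loads, we prove that $T^*/T$ is at most $7/3$, $35/17$ and $2$ when all nodes have at least two, three and four qubits, respectively. We also prove that admission control alone can never more than double $T$ (Theorem 3).
- We construct, for every number of qubits, an EGS with pair loads at most one in which admission control gains a factor arbitrarily close to $2$ (Theorem 5).

Section 2 reviews earlier work, and Sections 3 and 4 describe the system and its model. Section 5 proves the guarantees, and Section 6 gives the extremal traffic patterns. Section 7 lists what remains open.

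## 2 Background

The EGS was introduced together with a rate control protocol in [2], and a queue-based service policy was studied in [3]. Under on-demand allocation it is a loss network in the sense of Kelly [4], in which each session uses two nodes and the common pool. Charging each lost demand to one of these three gives the elementary bound $T^*\le4T$, or $T^*\le3T$ if the pool never blocks. Whitt's product bound [5] controls loss probabilities through the offered loads. The reduced-load approximation is more accurate, and Hajek and Krishna [6] showed that it is asymptotically exact for unit capacities and two-link routes when route loads vanish and link loads stay bounded. We need inequalities that hold in every finite network, including overloaded ones.

The closest results concern stationary contention resolution. Aminian, Niazadeh and Nuti [7] tune a product-form distribution on matchings so that every edge of a bipartite graph receives a fraction $(3-\sqrt5)/2$ of its target, and they apply this to reusable resources. Their proof uses the positive correlation of vacancies at the two ends of an edge [8], which fails in non-bipartite graphs. Ru, Cao, Zhang and Zhao [9] showed that on general graphs the best such guarantee is $(\sqrt3-1)/2$ for one product-form distribution, and below $0.3742$ for any stationary scheme. Ma, MacRury and Nuti [10] reach $(3-\sqrt5)/2$ on general graphs in the one-shot problem with vanishing edge probabilities.

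These schemes use the traffic statistics and protect each edge. We bound only the total, but we do so for an algorithm with no tuning, on every graph, and with a common pool. The reason this is possible is that positive correlation survives in non-bipartite graphs *on average over the neighbours of a node*, provided pair loads are at most one (Lemma 3). We prove this with a Bochner-type identity of the kind developed by Boudou, Caputo, Dai Pra and Posta [11], followed by the theory of Lorentzian polynomials [12]. The threshold of unit activity also appears in covariance bounds for sampling matchings; see [13] and its references.

## 3 System Description

An EGS has $C\ge1$ resources and serves a set $V$ of $K$ nodes. Node $v$ has $c_v\ge1$ communication qubits. A *flow* is a pair $f=\{u,v\}$ of distinct nodes, and its demands arrive as a Poisson process. We consider the strict reservation modes of [1]. A session in service holds one resource and one qubit at each of its two nodes, including during calibration.

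**Definition 1 (On-demand algorithm).** A demand is served immediately if both of its nodes have a free qubit and the hub has a free resource. Otherwise it is lost.

In [1], a flow without free qubits submits no request. We count such a demand as lost, which does not change the dynamics.

**Definition 2 (Scheduler).** A *scheduler* is any algorithm that respects the qubit and resource limits. It may reject, queue, interrupt and resume sessions, and it may know the future. A waiting session holds nothing.

**Definition 3 (Admission rule).** An *admission rule* is a scheduler that either rejects a demand on arrival or serves it at once and to completion. It may use the past and the demand's type, but not future arrivals or the realized duration of the session.

## 4 Model and Assumptions

Let $\rho_f$ be the offered load of flow $f$ in erlangs, that is, arrival rate times mean duration, summed over session types. A state $q=(q_f)$ lists the numbers of sessions in service. Write $d_v=\sum_{f\ni v}q_f$ and $N=\sum_fq_f$. The admissible states are
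$$\mathcal S=\{q\ge 0:\ d_v\le c_v\text{ for all }v,\ N\le C\}.$$
By [1], the on-demand algorithm has stationary distribution
$$\pi(q)\propto\prod_f\frac{\rho_f^{q_f}}{q_f!},\qquad q\in\mathcal S .$$
Its *throughput* is $T=\mathbb E_\pi N$. If all sessions have the same statistics, $T$ is proportional to the rate of completed sessions. With $e_f$ denoting a unit vector, the product form gives the balance identity
$$\mathbb E[q_f\,h(q-e_f)]=\rho_f\,\mathbb E[h(q)\mathbf 1\{q+e_f\in\mathcal S\}]\tag{1}$$
for every function $h$.

**Definition 4 (Feasible load).** For a vector $y=(y_f)$, put $\ell_v=\sum_{f\ni v}y_f$ and $L=\sum_fy_f$. We call $y$ *feasible* if
$$0\le y_f\le\rho_f,\qquad \ell_v\le c_v,\qquad L\le C .$$
We let $T^*$ be the largest $L$ over feasible $y$.

Under any scheduler, every limit point $y$ of the expected time averages of $q$ is feasible. Thus no scheduler has throughput above $T^*$.

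An admission rule obeys one more constraint. Node $v$ has a free qubit for at most a fraction $c_v-\ell_v$ of the time, and Poisson arrivals see time averages. Hence
$$y_f\le\rho_f(c_v-\ell_v)\qquad\text{for all }v\in f.\tag{2}$$

Throughout, we write
$$\theta=\frac{\sqrt5-1}{2},\qquad \alpha=\theta^2=1-\theta=\frac{3-\sqrt5}{2}.$$

## 5 Analysis

We fix a feasible $y$ and bound $T$ from below in terms of $L$. We first remove the traffic in excess of $y$. We then divide the expected occupancy of each node among its flows, and show that each flow collects enough.

### 5.1 Reduction to Bounded Loads

**Definition 5 (Residual system).** Let $z\in\mathcal S$ be a set of *frozen* sessions. The *residual system* with loads $y$ has state $q=z+x$, where $x\ge0$ has probability proportional to $\prod_fy_f^{x_f}/x_f!$ subject to $z+x\in\mathcal S$. The quantities $d_v$ and $N$ include the frozen sessions.

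Identity (1) holds in a residual system, with $x_f$ in place of the factor $q_f$ and $y_f$ in place of $\rho_f$.

**Lemma 1.** *The distribution $\pi$ is a mixture of residual systems with loads $y$.*

*Proof.* By the binomial theorem,
$$\frac{\rho_f^{q_f}}{q_f!}=\sum_{z_f+x_f=q_f}\frac{(\rho_f-y_f)^{z_f}}{z_f!}\,\frac{y_f^{x_f}}{x_f!}.$$
This defines a joint law of $(z,x)$. Condition on $z$. ∎

We can go further and split each node into single-qubit nodes without changing the law of $N$. The proof is in Appendix A.

**Lemma 2.** *The law of $N$ under $\pi$ is a mixture of its laws in residual systems that have $C$ resources, one qubit at every node, node loads at most $1$, and total load $L$.*

In a residual system, define
$$m_v=\frac{\mathbb E d_v}{c_v},\qquad p_v=\mathbb P(d_v<c_v),\qquad \eta_v=\mathbb P(d_v<c_v,\ N=C),$$
$$a_v=\sum_uy_{uv}(p_u-\eta_u).$$
Thus $a_v$ is the load offered to $v$, reduced by blocking at the other node and at the hub. The next lemma is our main tool, and is proved in Appendix B.

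**Lemma 3.** *In a residual system with $y_f\le1$ for all $f$, every node $v$ satisfies*
$$c_vm_v\ge p_va_v,\tag{3}$$
$$p_v(1-p_v)\le m_v\,\mathbb P(d_v=c_v-1).\tag{4}$$
*Moreover,*
$$\mathbb P(N=C)\le\frac1{1+C-\mathbb EN}.\tag{5}$$

### 5.2 Nodes with Any Number of Qubits

**Theorem 1.** *Every EGS satisfies $T\ge\alpha T^*$. Equivalently, $T^*\le\frac{3+\sqrt5}{2}T$.*

*Proof.* By Lemma 2, it suffices to prove $\mathbb EN\ge\alpha L$ in a residual system with $c_v=1$ for all $v$. Here $p_v=1-m_v$ and $y_f\le1$, so (3) gives
$$m_v\ge\frac{a_v}{1+a_v}.\tag{6}$$
Appendix C.2 treats $C\le2$ directly. Let $C\ge3$, and suppose that $\mathbb EN<\alpha L$.

We first account for blocking at the hub. Put $\beta=\mathbb P(N=C-1\mid N<C)$. Then
$$(C-1)\beta\le\mathbb E[N\mid N<C]\le\mathbb EN<\alpha C,$$
so $\beta<3\alpha/2<\theta$. Let $\zeta_v=\mathbb P(d_v=1,\ N=C)$. Appendix C.1 shows that every node without a frozen session satisfies
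$$\zeta_v\le\beta m_v.\tag{7}$$

On the event $N=C$ we have $\sum_v\ell_v=2L\le2C=\sum_vd_v$. On that event, therefore, $\sum_v\ell_v(1-d_v)\le\sum_v(1-\ell_v)d_v$. Taking expectations over the event gives
$$\sum_v\ell_v\eta_v\le\sum_v(1-\ell_v)\zeta_v .$$
Set $\delta_v=\sum_uy_{uv}\eta_u$, so that $\sum_v\delta_v=\sum_v\ell_v\eta_v$. It follows that
$$2\,\mathbb EN=\sum_vm_v\ \ge\ \sum_v\Psi_v,\qquad \Psi_v:=m_v-\theta(1-\ell_v)\zeta_v+\theta\delta_v .$$

Call $v$ *heavy* if $m_v\ge\alpha$, and *light* otherwise. For a heavy node, $\zeta_v\le m_v$ gives
$$\Psi_v\ge\ell_vm_v=\sum_uy_{uv}\,m_v.\tag{8}$$

A light node has no frozen session. By (7) and $\theta\beta\le\alpha$,
$$\Psi_v\ge(1-\alpha+\alpha\ell_v)m_v+\theta\delta_v=\theta\big[(1+\theta\ell_v)m_v+\delta_v\big].$$
By (6), $(1+\theta\ell_v)m_v\ge\min(a_v,\theta\ell_v)$. Since $a_v+\delta_v=\sum_uy_{uv}p_u$, we obtain
$$\Psi_v\ge\theta\min\Big(\sum_uy_{uv}p_u,\ \theta\ell_v\Big)\ge\sum_uy_{uv}\min(\theta p_u,\alpha).\tag{9}$$

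Now sum (8) and (9), and collect the coefficient of $y_{uv}$.

- If both nodes are heavy, it is $m_u+m_v\ge2\alpha$.
- If both are light, then $p_u,p_v>\theta$ and it equals $2\alpha$.
- If $u$ is heavy and $v$ is light, it is $m_u+\theta(1-m_u)=\theta+\alpha m_u\ge\theta+\alpha^2=2\alpha$.

Hence $2\,\mathbb EN\ge2\alpha L$, a contradiction. ∎

### 5.3 Nodes with at Least Two Qubits

**Theorem 2.** *Suppose that $c_v\ge2$ for all $v$. If $y$ is feasible and $y_f\le1$ for all $f$, then*
$$L\le2T+2\sqrt2 .$$
*If in addition $2C\ge\sum_vc_v$, then $L\le2T$. In particular, these bounds apply to $T^*$ when $\rho_f\le1$ for all $f$.*

*Proof.* By Lemma 1 we may work in a residual system. Put $\omega_v=\min(\frac12,1-m_v)$. We claim that
$$p_v\ge\sqrt2\,\omega_v.\tag{10}$$

Drop the subscript, and write $P=\mathbb P(d=c-1)$ and $s=1-m=\mathbb E(c-d)/c$. Since $c\ge2$, we have $s\le P/2+(p-P)$. Thus $p\ge s$ and $P\le2(p-s)$. By (4) and $\omega\le s$,
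$$p(1-p)\le2(1-s)(p-s)\le2(1-\omega)(p-\omega).$$
So the convex function $h(t)=2(1-\omega)(t-\omega)-t(1-t)$ satisfies $h(p)\ge0$. If $\omega>0$, then $h(0)<0$ and
$$h(\sqrt2\,\omega)=2(2-\sqrt2)\,\omega\,(\omega-\tfrac12)\le0 .$$
Hence $h<0$ on $[0,\sqrt2\,\omega)$, which proves (10). The case $\omega=0$ is trivial.

This time call $v$ heavy if $m_v\ge\frac12$, and light otherwise. A heavy node has $c_vm_v\ge\sum_uy_{uv}m_v$. A light node has $p_v\ge1/\sqrt2$ by (10), so (3) and (10) give
$$c_vm_v\ge\frac{a_v}{\sqrt2}\ge\sum_uy_{uv}\Big(\omega_u-\frac{\eta_u}{\sqrt2}\Big).$$

Sum over $v$. Apart from the terms in $\eta$, the coefficient of $y_{uv}$ is $m_u+m_v\ge1$ for two heavy nodes. It is $\omega_u+\omega_v=1$ for two light nodes, and $m_u+\omega_u=1$ when only $u$ is heavy. Therefore
$$2\,\mathbb EN\ge L-\frac1{\sqrt2}\sum_u\ell_u\eta_u .$$

If $2C\ge\sum_vc_v$, then $N=C$ forces every node to be full, so all $\eta_u$ vanish. In general we may assume $\mathbb EN<L/2\le C/2$, as otherwise there is nothing to prove. Then (5) gives
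$$\sum_u\ell_u\eta_u\le2C\,\mathbb P(N=C)\le\frac{2C}{1+C/2}<4 .\qquad∎$$

**Remark 1.** The reduced-load approximation explains both constants, although the proofs do not use it. When each node is offered exactly its capacity, it predicts that a fraction $p^2$ of demands is served. For one qubit $p=1/(1+p)$, so $p^2=\alpha$. For two qubits $p=(1+2p)/(1+2p+2p^2)$, so $p^2=\frac12$. Two qubits thus just reach the level $\frac12$ at which the example of Section 6.2 takes over.

### 5.4 Unrestricted Loads and Admission Rules

The next bounds use only the balance identity.

**Theorem 3.** *The following hold for all offered loads and all $C$.*

*(i) If every node has at least $2$, $3$ or $4$ qubits, then $T^*$ is at most $\frac73T$, $\frac{35}{17}T$ or $2T$, respectively.*

*(ii) For any numbers of qubits, every admission rule has throughput at most $2T$.*

*Proof.* Choose numbers $t_v(0),\dots,t_v(c_v-1)\in[0,\frac12]$. Set $h_v(0)=0$ and $h_v(i)=i\,(1-t_v(i-1))$. Applying (1) to $t_v(d_v)$ for each flow at $v$ gives $2T=\mathbb E_\pi H$, where
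$$H=\sum_vh_v(d_v)+\sum_{f=\{u,v\}:\ q+e_f\in\mathcal S}\rho_f\big(t_u(d_u)+t_v(d_v)\big).$$
Suppose that, for some $\gamma\le\frac12$,
$$h_v(c_v)\ge2\gamma\ell_v,\qquad \frac{y_f\,h_v(i)}{c_v}+\rho_f\,t_v(i)\ge\gamma y_f\quad\text{for all } i<c_v,\ f\ni v.\tag{11}$$

We claim that $H\ge2\gamma L$ in every state, so that $T\ge\gamma L$. If $N=C$, then $H\ge\frac12\sum_vd_v=C\ge L$. If $N<C$, divide $h_v(d_v)$ among the flows at $v$ in proportion to $y_f$. A flow with a full node collects at least $2\gamma y_f$ from that node. Any other flow can be admitted, and collects at least $\gamma y_f$ from each of its nodes. This proves the claim.

For (i), we use $\rho_f\ge y_f$ and $\ell_v\le c_v$. The following choices satisfy (11) with the stated $\gamma$, and hence with any smaller one.

| $c_v$ | $t_v$ | $\gamma$ |
|---|---|---|
| $2$ | $(3/7,\ 1/7)$ | $3/7$ |
| $3$ | $(17/35,\ 11/35,\ 1/35)$ | $17/35$ |
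| $\ge4$ | $t_v(i)=\frac12(1-i/c_v)$ for $i\le c_v-2$, and $t_v(c_v-1)=0$ | $1/2$ |

In the last row, $h_v(i)\ge i/2$ handles $i\le c_v-2$, and $h_v(c_v-1)/c_v=(1-1/c_v)^2\ge\frac9{16}$.

For (ii), take $\gamma=\frac12$, with $t_v(i)=\frac12$ for $i\le c_v-2$ and $t_v(c_v-1)=\min(\frac12,1-\ell_v/c_v)$. Then $h_v(c_v)\ge\ell_v$. The second condition in (11) is immediate whenever $t_v(i)=\frac12$. In the remaining case $i=c_v-1$, and (2) gives $\rho_ft_v(i)\ge y_f/c_v$. The condition then holds because $(c_v-1)/(2c_v)+1/c_v\ge\frac12$. ∎

## 6 Extremal Traffic and Numerical Evaluation

### 6.1 Homogeneous Traffic

**Theorem 4.** *Let $K$ be even, and take $C=K/2$, $c_v=1$ and $\rho_f=1/(K-1)$ for all $v$ and $f$. Some scheduler has throughput $T^*=K/2$, and $T^*/T\to(3+\sqrt5)/2$ as $K\to\infty$.*

*Proof.* Partition the flows into $K-1$ perfect matchings. Queue all demands, and serve the matchings in rotation for equal lengths of time. Each flow is a queue whose input rate equals its service capacity, so it carries $\rho_f$ in the long run. The total is $K/2=C$.

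Under the on-demand algorithm, with $s=2h/K>0$,
$$\frac{\pi(N=h+1)}{\pi(N=h)}=\frac{(K-2h)(K-2h-1)}{2(K-1)(h+1)}\le\frac{(1-s)^2}{s}.\tag{12}$$
The right side decreases in $s$ and equals $1$ at $s=\alpha$. For each $\varepsilon>0$, the probabilities thus decay geometrically beyond $(\alpha+\varepsilon)K/2$, uniformly in $K$. Hence $T\le(\alpha+\varepsilon)K/2+O_\varepsilon(1)$. Theorem 1 gives the matching lower bound. ∎

Evaluating the exact ratios in (12) shows that small hubs are already close to the limit.

| $K$ | 2 | 4 | 6 | 8 | 20 | $\infty$ |
|---|---|---|---|---|---|---|
| $T^*/T$ | 2.000 | 2.500 | 2.552 | 2.571 | 2.601 | 2.618 |

By Theorem 3(ii), no admission rule achieves these gains for $K\ge4$.

### 6.2 Non-homogeneous Traffic

**Theorem 5.** *For every $c\ge1$ and $\varepsilon>0$, there are systems with $c$ qubits at every node, all $\rho_f\le1$, and arbitrarily large throughput, in which an admission rule carries at least $(2-\varepsilon)T$.*

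*Proof.* Take $n$ core nodes, each with $M$ private leaves. Offer load $1$ on every pair of core nodes and on every pair formed by a core node and one of its leaves. All other loads are zero. Take any $C\ge nc$, so that the hub never blocks.

Consider the rule that rejects all demands between core nodes and otherwise acts on demand. Each core node becomes an Erlang system with $c$ servers and load $M$. The throughput is $nc(1-\varepsilon_M)$, where $\varepsilon_M\to0$ as $M\to\infty$.

Under the on-demand algorithm, let $N_1$ count the sessions between core nodes and $N_2$ the other sessions. Let $F$ be the number of core nodes with a free qubit. We have $2N_1+N_2\le nc$. By (1),
$$\mathbb E\binom F2=\mathbb EN_1\le\frac{nc}2,\qquad \mathbb EN_2\le M\,\mathbb EF .$$
Jensen's inequality gives $\mathbb EF\le1+\sqrt{nc}$. Therefore
$$T\le\frac{nc+\mathbb EN_2}{2}\le\frac{nc}2+\frac M2\big(1+\sqrt{nc}\big).$$
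Choose $M$ large, and then let $n\to\infty$. ∎

The factor $2$ is therefore sharp in Theorem 2, in the last case of Theorem 3(i), and in Theorem 3(ii). No additive constant allows a smaller factor.

## 7 Conclusion and Future Work

Replacing the on-demand algorithm can raise the throughput of an EGS by a factor of at most $(3+\sqrt5)/2$, and single-qubit nodes can realize this factor in the limit. When pair loads are at most one erlang, a second qubit lowers the factor to $2$ up to an additive constant, and further qubits do not lower it again.

Two questions remain open for nodes with two or three qubits. First, with unrestricted pair loads we have only placed the worst-case ratio in $[2,7/3]$ and $[2,35/17]$, respectively. Second, we do not know whether the additive term in Theorem 2 is needed. It would also be interesting to treat the jump-over service mode of [1] and multipartite flows, which our results do not cover.

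## Appendix A: Proof of Lemma 2

For an integer $c\ge1$, define $\lambda_{c,k}$ by
$$\sum_{k\ge0}\lambda_{c,k}t^k=(1-t)^ce^{ct/(1-t)}=\exp\Big(c\sum_{j\ge2}\big(1-\tfrac1j\big)t^j\Big).$$
The last expression shows that $\lambda_{c,k}\ge0$. Substituting $t=s/(1+s)$ gives $e^{cs}=\sum_k\lambda_{c,k}s^k(1+s)^{c-k}$. Comparing coefficients,
$$\sum_{k=0}^d\lambda_{c,k}\,c^{-d}\,d!\binom{c-k}{d-k}=1\qquad(0\le d\le c).\tag{13}$$

Build a new EGS with $C$ resources by replacing each node $v$ with $c_v$ single-qubit nodes, called ports, numbered $1,\dots,c_v$. Between a port of $u$ and a port of $v$, set $\rho'=\rho_{uv}/(c_uc_v)$ and $y'=y_{uv}/(c_uc_v)$. Then $y'$ is feasible for the new EGS and has total load $L$.

Represent $\pi$ by ordered lists $(f_1,\dots,f_h)$ of sessions, with weight $\prod_i\rho_{f_i}/h!$. Multiply this weight by (13) at each node $v$, with $c=c_v$ and $d=d_v$. The factor $d!\binom{c-k}{d-k}$ counts the ways to assign the $d$ sessions at $v$ to distinct ports so that ports $1,\dots,k$ are all used. The factors $c_v^{-d_v}$ turn $\rho$ into $\rho'$.

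We obtain a joint law of a vector $(k_v)$ and a state of the new EGS, with the same law of $N$. Given $(k_v)$, the state has the on-demand distribution of the new EGS, conditioned on ports $1,\dots,k_v$ of each $v$ being busy.

Condition also on the sessions that use these ports, and freeze them. The other sessions have the product-form law with loads $\rho'$, subject only to admissibility. Applying the argument of Lemma 1 to them gives a mixture of residual systems with loads $y'$. ∎

## Appendix B: Proof of Lemma 3

Assume $y_f\le1$ for all $f$, and discard flows with $y_f=0$. For qubit numbers $b=(b_v)$ and $R$ resources, let $Z(b,R)$ be the sum of $\prod_fy_f^{x_f}/x_f!$ over admissible states $x$. We allow capacities to be zero, and set $Z=0$ if one of them is negative. For a vector $k\ge0$ indexed by nodes, write $\Phi(k)=Z(b-k,R-|k|)$.

### B.1 A quadratic inequality

We show that for all $b,R\ge0$ and all real $(g_u)$,
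$$\Phi(0)\sum_{u,w}g_ug_w\,\Phi(e_u+e_w)\le\Big(\sum_ug_u\,\Phi(e_u)\Big)^2.\tag{14}$$

In this subsection $\mathcal S$, $d$ and $N$ refer to the state $x$ of the system with capacities $(b,R)$. Let $J_u$ be the indicator of $\{d+e_u\le b,\ N\le R-1\}$, and let $J_{uw}$ be that of $\{d+e_u+e_w\le b,\ N\le R-2\}$. Put $G=\sum_ug_uJ_u$. Then (14) is equivalent to
$$\operatorname{Var}G\le\mathbb E\,Q,\qquad Q:=G^2-\sum_{u,w}g_ug_wJ_{uw}.\tag{15}$$

Write $\nabla_f\psi(x)=\psi(x+e_f)-\psi(x)$, and set
$$r_f(x)=y_f\mathbf 1\{x+e_f\in\mathcal S\},\qquad r_{ff'}(x)=y_fy_{f'}\mathbf 1\{x+e_f+e_{f'}\in\mathcal S\}.$$
The finite chain with birth rates $r_f$ and death rates $x_f$ is irreducible. Its Poisson equation therefore has a solution $\psi$:
$$G(x)-\mathbb EG=\sum_fx_f\nabla_f\psi(x-e_f)-\sum_fr_f(x)\nabla_f\psi(x).\tag{16}$$
Put $j_f=r_f\nabla_f\psi$. Multiplying (16) by $G$ and using the balance identity gives
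$$\operatorname{Var}G=\mathbb E\sum_fj_f\nabla_fG.\tag{17}$$

Let $D_{ff'}=\nabla_f\nabla_{f'}\psi$. When $x+e_f\in\mathcal S$, taking differences in (16) gives
$$\nabla_fG(x)=\nabla_f\psi(x)+\sum_{f'}x_{f'}D_{ff'}(x-e_{f'})-\sum_{f'}j_{f'}(x+e_f)+\sum_{f'}j_{f'}(x).$$
Insert this in (17). By the balance identity, the second term contributes $\mathbb E\sum r_{ff'}(\nabla_f\psi+D_{ff'})D_{ff'}$. The third contributes $-\mathbb E\sum r_{ff'}\nabla_f\psi\,(\nabla_{f'}\psi+D_{ff'})$. Hence
$$\operatorname{Var}G=\mathbb E\Big[\Gamma+\sum_{f,f'}r_{ff'}D_{ff'}^2\Big],\qquad \Gamma:=\sum_fr_f(\nabla_f\psi)^2+\sum_{f,f':\ x+e_f+e_{f'}\notin\mathcal S}j_fj_{f'} .$$
In particular $\operatorname{Var}G\ge\mathbb E\Gamma$. Together with (17), this yields
$$\operatorname{Var}G\le\mathbb E\Big[2\sum_fj_f\nabla_fG-\Gamma\Big].$$
We prove (15) by showing that the bracket is at most $Q$ in every state.

*Case $N=R$.* Both quantities are zero.

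*Case $N=R-1$.* Let $\sigma=\sum_fj_f$. No two sessions can be added together, so $\Gamma\ge\sigma^2$. Also $\nabla_fG=-G$ for every admissible $f$. The bracket is at most $-2G\sigma-\sigma^2\le G^2=Q$.

*Case $N\le R-2$.* Let $U$ be the set of nodes with exactly one free qubit, and put $\sigma_u=\sum_{f\ni u}j_f$. Two individually admissible sessions cannot both be added exactly when they share a node of $U$. Distinct flows share at most one node. The second sum in $\Gamma$ therefore equals
$$\sum_{u\in U}\sigma_u^2-\sum_{f\subseteq U}j_f^2 .$$
Since $y_f\le1$, we have $r_f(\nabla_f\psi)^2\ge j_f^2$. Thus $\Gamma\ge\sum_{u\in U}\sigma_u^2$. Moreover, $\nabla_fG=-\sum_{u\in f\cap U}g_u$ for admissible $f$. The bracket is at most
$$\sum_{u\in U}(-2g_u\sigma_u-\sigma_u^2)\le\sum_{u\in U}g_u^2=Q .$$

This proves (14).

### B.2 A log-concave sequence

For $g\ge0$, define
$$W_j=\sum_{u_1,\dots,u_j}g_{u_1}\cdots g_{u_j}\,\Phi(e_{u_1}+\dots+e_{u_j}),\qquad W_0=\Phi(0).$$
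The indices with $W_j>0$ form an initial segment. We show that $W_{j-1}W_{j+1}\le W_j^2$.

We use three facts from [12] (Theorems 2.25 and 2.10, and Example 2.26).

1. A homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients is Lorentzian if its support is M-convex and every partial derivative of order $n-2$ has a Hessian with at most one positive eigenvalue.
2. Nonnegative linear substitutions preserve the Lorentzian property.
3. If $\sum_j\binom njw_js^jt^{n-j}$ is Lorentzian, then $(w_j)$ is log-concave.

Take $n\ge\max(2,R)$, and let
$$P(\xi_0,\xi)=\sum_{|k|\le n}\Phi(k)\,\frac{\xi^k}{k!}\,\frac{\xi_0^{\,n-|k|}}{(n-|k|)!}.$$
Its support is given by $0\le k\le b$ and $|k|\le R$. In the homogeneous coordinates, this is the set of integer points of a box with coordinate sum $n$, which is M-convex.

A derivative of order $n-2$ has Hessian $[\Phi(k+e_u+e_w)]_{u,w\in V\cup\{0\}}$ for some $k$, with the convention $e_0=0$. If $\Phi(k)=0$, this matrix vanishes. Otherwise, apply (14) with capacities $(b-k,R-|k|)$. It says that the Schur complement of the positive entry $\Phi(k)$ is negative semidefinite. The Hessian thus has exactly one positive eigenvalue, and $P$ is Lorentzian.

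Substituting $\xi_u=g_us$ and $\xi_0=t$ gives $\frac1{n!}\sum_j\binom njW_js^jt^{n-j}$. Hence $(W_j)$ is log-concave.

### B.3 The three inequalities

Return to the residual system. Its unfrozen sessions have capacities $b=c-d(z)$ and $R=C-|z|$. If $b_v=0$, then $p_v=0$, and (3) and (4) are trivial.

Otherwise, let $X$ be the number of unfrozen sessions at $v$, and let $A=\sum_uy_{uv}\mathbf 1\{d_u<c_u,\ N<C\}$. Then $\mathbb EA=a_v$. Form $(W_j)$ in the system with $v$ deleted, using $g_u=y_{uv}$. Summing over the partners of $v$ gives, for $0\le j\le b_v$,
$$\mathbb P(X=j)=\frac{W_j}{j!\,Z(b,R)},\qquad \mathbb E[A\,\mathbf 1\{X=j\}]=\frac{W_{j+1}}{j!\,Z(b,R)}.$$
By Section B.2, the conditional mean $A_j=\mathbb E[A\mid X=j]=W_{j+1}/W_j$ is nonincreasing in $j$ where it is defined. Also $(j+1)\mathbb P(X=j+1)=A_j\mathbb P(X=j)$ for $j<b_v$.

Writing $\bar A=\mathbb E[A\mid X<b_v]$, we get $\mathbb EX=p_v\bar A$. Monotonicity gives $\bar A\ge a_v$. Since $c_vm_v\ge\mathbb EX$, this proves (3).

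Inequality (4) is trivial if $p_v=1$. If $p_v<1$, then $A_{b_v-1}\le\bar A$, so
$$b_v(1-p_v)=A_{b_v-1}\,\mathbb P(X=b_v-1)\le\frac{\mathbb EX}{p_v}\,\mathbb P(d_v=c_v-1).$$
Frozen sessions only increase the occupied fraction, so $\mathbb EX/b_v\le m_v$. This proves (4).

Finally, add an isolated node with $R$ qubits, and let $g$ be its indicator. Then $W_j/W_0=\mathbb P(N\le C-j)$. Put $B=\mathbb P(N=C)$, and assume $B>0$. Log-concavity gives $\mathbb P(N\le C-j)\le(1-B)^j$. Summing over $j\ge1$ yields $C-\mathbb EN\le(1-B)/B$, which is (5). ∎

## Appendix C: Two Facts about Single-Qubit Systems

### C.1 Proof of inequality (7)

We use a consequence of Heilmann–Lieb interlacing [8], and include its short proof. For a graph $H$ with edge weights $y$, let $M_H(t)=\sum_iM_{H,i}t^i$, where $M_{H,i}$ is the total weight of the matchings with $i$ edges.

For nonzero polynomials with nonnegative coefficients, write $P\preceq Q$ if $P_iQ_j\ge P_jQ_i$ for all $i<j$. This is the likelihood ratio order, and it is transitive. We claim that
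$$M_{H-u}\preceq M_H\preceq tM_{H-u}.$$

The claim is clear when $H$ has one node. Otherwise put $P=M_{H-u}$. By induction, $P\preceq tM_{H-u-w}\preceq tP$ for every $w\ne u$, and in particular $P\preceq tP$. So every term of $M_H=P+\sum_wy_{uw}\,tM_{H-u-w}$ lies between $P$ and $tP$. Both conditions are linear in the middle polynomial, so the claim follows.

Now let $H$ be the weighted graph on the nodes without frozen sessions, and let $h=C-1-|z|$. For a flow $f=\{u,v\}$ in $H$, we have $M_{H-u-v}\preceq M_H$. Hence
$$\mathbb P(N=C-1\mid q+e_f\in\mathcal S)=\frac{M_{H-u-v,h}}{\sum_{i\le h}M_{H-u-v,i}}\le\frac{M_{H,h}}{\sum_{i\le h}M_{H,i}}=\beta .$$
By the balance identity,
$$m_v=\sum_{f\ni v}y_f\,\mathbb P(q+e_f\in\mathcal S),\qquad \zeta_v=\sum_{f\ni v}y_f\,\mathbb P(q+e_f\in\mathcal S,\ N=C-1).$$
Thus $\zeta_v\le\beta m_v$. ∎

### C.2 Theorem 1 for one or two resources

Here $L\le2$. If a session is frozen, then $N\ge1>\alpha L$. Otherwise $\mathbb EN\ge L/(1+L)$, which is at least $\alpha L$ when $L\le1/\theta$. It remains to treat $C=2$, $z=0$ and $1/\theta<L\le2$.

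Let $Z_2$ be the total weight of the states with two sessions. Then $\mathbb EN=(L+2Z_2)/(1+L+Z_2)$, and $\mathbb EN\ge\alpha L$ is equivalent to
$$Z_2\,(2-\alpha L)\ge\alpha L\,(L-1/\theta).\tag{18}$$

Put $S=\sum_v\ell_v^2\le2L$. Counting pairs of disjoint flows gives $2Z_2=L^2-S+\sum_fy_f^2$. We use the three inequalities
$$y_{uv}^2\ge\tfrac23y_{uv}\ell_u\ell_v-\tfrac19\ell_u^2\ell_v^2,\qquad \ell_u\ell_v\ge\ell_u+\ell_v-1,\qquad \ell_v^4\ge3\ell_v^2-2\ell_v .$$
Summing over all pairs of nodes, they give
$$\sum_fy_f^2\ge\tfrac23(S-L)-\tfrac1{18}\big(S^2-3S+4L\big).$$
Therefore
$$2Z_2\ge L^2-\tfrac89L-\tfrac16S-\tfrac1{18}S^2\ge\tfrac19\big(7L^2-11L\big),$$
that is, $Z_2\ge\frac7{18}L\,(L-\frac{11}7)$. Since $\frac7{18}>\alpha$, $\frac{11}7<1/\theta$ and $2-\alpha L>1$, inequality (18) follows. ∎
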